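\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Collapse of t-SNE]{A Short Proof of the Collapse of t-SNE on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Mossel showed that, with a fixed bandwidth, an optimal t-SNE embedding of random points on a high-dimensional sphere fits inside a tiny ball.
We give a short proof of their theorem by differentiating the objective along two dilations, one of the whole embedding and one of its outlying points.
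The proof gives a smaller ball and applies to every stationary point, in every fixed output dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{section:introduction}
High-dimensional data is commonly inspected by drawing it in the plane, and the t-SNE algorithm of van der Maaten and Hinton \cite{vdMH} is a standard way to produce such a drawing.
It encodes the data as a probability distribution $P$ on pairs of indices, encodes a candidate embedding $Y$ as a second such distribution $Q$, and looks for an embedding that makes the KL-divergence $D(P\Vert Q)$ small.
The definitions are recalled in Section~\ref{section:tsne}.

Li and Mossel \cite{LM} found a natural setting in which this objective gives a degenerate picture.
Random points on a high-dimensional sphere are nearly equidistant, and the plane can imitate a large equidistant set only by piling its points on top of one another.
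The purpose of this note is to prove their theorem more simply.
We begin with the statements, and then turn to earlier work and to a comparison of the two proofs.

\subsection{Our Results}\label{subsec:our_results}
In both theorems below, the datapoints $x_1,\dots,x_n$ are independent and uniform on the unit sphere $\Sph^{d-1}\subset\R^d$, and every bandwidth equals the same constant $\sigma>0$.
The first is the main theorem of \cite{LM}.

\begin{theorem}[Li and Mossel]\label{theorem:LM}
    Fix $\delta\in(0,1/2)$, and let $r=\omega(d^{-1/6+\delta/3})$ as $d\to\infty$.
    There is a choice of $n=e^{\Theta(d^{2\delta})}$ for which the following holds with probability $1-e^{-\Omega(d^{2\delta})}$.
    Every two-dimensional embedding that globally minimizes $D(P\Vert Q)$ has at least $(1-r)n$ of its points in an open ball of radius $r$, and all of its points in a ball of radius $O(\sqrt r)$.
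\end{theorem}

We use minimality only through the vanishing of the gradient.
Call an embedding \emph{stationary} if the gradient of $D(P\Vert Q)$ is zero there.
We prove the following.

\begin{theorem}\label{theorem:sphere}
    Fix $\delta\in(0,1/2)$, $K>0$, and an output dimension $s\geq1$.
    There is a constant $C=C(\sigma,K,s)$ such that, for all sufficiently large $d$ and all $s+2\leq n\leq e^{Kd^{2\delta}}$, with probability at least $1-e^{-d^{2\delta}}$ every stationary embedding in $\R^s$ lies in a closed ball of radius $Cd^{-1/4+\delta/2}$.
\end{theorem}

Theorem~\ref{theorem:LM} follows on taking $s=2$, $K=1$, and $n=\lfloor e^{d^{2\delta}}\rfloor$.
Indeed, global minimizers are stationary, and with $a=d^{-1/6+\delta/3}$ the radius above is $Ca^{3/2}<a\leq\min\{r,\sqrt r\}$ for large $d$.
In particular, the exceptional fraction $r$ of the points in Theorem~\ref{theorem:LM} is not needed.

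\subsection{Related Work}
Linderman and Steinerberger \cite{LS} and Arora, Hu, and Kothari \cite{AHK} prove guarantees for the early exaggeration phase of t-SNE on well-clustered data.
For a single homogeneous cluster, modeled by a random regular graph, Zhang and Steinerberger \cite{ZS} derive a mean-field model which predicts that the embedding is a small ring.

Apart from \cite{LM}, the work closest to ours in method concerns the gradient flow of $D(P\Vert Q)$.
Jeong and Wu \cite{JW} give conditions under which the flow stays bounded, and Weinkove \cite{Weinkove} bounds the growth of its diameter in general.
The identity that we obtain by dilating the whole embedding is the stationary case of the formula for $\frac{d}{dt}\sum_i\norm{y_i}^2$ in \cite[proof of Theorem~1.1]{Weinkove}.
To treat the Gaussian output kernel, that proof also uses a stable form of the fact that $\R^s$ contains at most $s+1$ distinct equidistant points.
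We get the stable form that we need from the classical identity for squared Euclidean distances that underlies Schoenberg's work \cite{Schoenberg}.

Stationary embeddings are studied by Haridas and Murray \cite{HM}, who examine how symmetries of the data give rise to them, and by Bergam, Snoeck, and Verma \cite{BSV}, who use the gradient to show that they cannot have a single extreme outlier.
The latter paper also shows that, when the bandwidths are tuned to a prescribed perplexity, every stationary output already arises from nearly equidistant data.
Thus the assumption on the bandwidths matters when passing from nearly equidistant data to a nearly uniform $P$.

\subsection{Relation between our Proof and \texorpdfstring{\cite{LM}}{Li--Mossel}}\label{subsec:relation}
We keep the overall plan of Li and Mossel, as well as their first step, in which concentration of measure shows that $P$ is nearly uniform (Lemma~\ref{lemma:concentration}).
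The simplification lies in the deterministic part of the proof, which has three stages.
\begin{enumerate}
    \item \emph{The distribution $Q$ is nearly uniform.}
    In \cite{LM}, this comes from a comparison with the constant embedding, a $\chi^2$ bound, and Pinsker's inequality.
    Here it is the Pythagorean theorem, applied to the derivative along a dilation.
    \item \emph{Most points are close together.}
    In \cite{LM}, one selects a quantile of the pairwise distances and counts points and pairs in two intersecting annuli.
    Here one affine dependence among $s+2$ points is enough.
    \item \emph{There are no outliers.}
    In \cite{LM}, the farthest point is treated by two separate arguments: a gradient estimate if it is moderately far, and a relocation of the point, with control of the change in the normalizing constant, if it is very far.
    Here we dilate all the outliers together, which handles every distance at once.
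\end{enumerate}
The last variation is the main new ingredient.
The attraction on a point at a large distance $x$ from the bulk decays like $1/x$, but a dilation moves that point at speed $x$, so its contribution to the derivative does not decay.
Meanwhile, the contribution of two outliers depends only on their relative position, so it does not grow as they move away together.

\subsection{Paper Outline}
Section~\ref{section:tsne} sets up notation and records the first-order condition.
Section~\ref{section:sphere} proves Theorem~\ref{theorem:sphere}.
The only result that we quote is the standard bound on the measure of a spherical cap.

\section{t-SNE}\label{section:tsne}
Let $[n]=\{1,\dots,n\}$ and $N=\binom n2$.
The symbol $\sum_{ij}$ denotes a sum over the $N$ unordered pairs of distinct indices, and $U$ is the uniform distribution on these pairs.
For datapoints $x_1,\dots,x_n\in\R^d$ and a common bandwidth $\sigma$, the distribution $P$ is defined by
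\[
    p_{ij}=\frac{p_{i|j}+p_{j|i}}{n},
    \qquad
    p_{j|i}=\frac{\exp\bigl(-\norm{x_i-x_j}^2/(2\sigma^2)\bigr)}{\sum_{\ell\neq i}\exp\bigl(-\norm{x_i-x_\ell}^2/(2\sigma^2)\bigr)}.
\]
An embedding is a tuple $Y=(y_1,\dots,y_n)$ of points of $\R^s$, not necessarily distinct.
It determines $Q$ by
\[
    w_{ij}=\frac{1}{1+\norm{y_i-y_j}^2},
    \qquad
    Z=\sum_{ij}w_{ij},
    \qquad
    q_{ij}=\frac{w_{ij}}{Z}.
\]
The objective is the smooth function of $Y$ given by
\[
    D(P\Vert Q)=\sum_{ij}p_{ij}\log p_{ij}-\sum_{ij}p_{ij}\log w_{ij}+\log Z.
\]
If each $y_i$ moves with velocity $v_i$, then $w_{ij}$ changes at rate $-2w_{ij}^2\ip{y_i-y_j}{v_i-v_j}$.
Differentiating the objective and multiplying by $Z/2$, we find that a stationary embedding satisfies
\begin{equation}\label{equation:stationary}
    \sum_{ij}(Zp_{ij}-w_{ij})\,w_{ij}\,\ip{y_i-y_j}{v_i-v_j}=0
    \qquad\text{for all }v_1,\dots,v_n\in\R^s.
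\end{equation}
We will apply this twice, each time together with the identity
\begin{equation}\label{equation:kernel}
    w_{ij}\norm{y_i-y_j}^2=1-w_{ij}.
\end{equation}

\section{Stationary embeddings of points on a sphere}\label{section:sphere}
Call a probability distribution $P$ on pairs \emph{$\eps$-uniform} if $\abs{Np_{ij}-1}\leq\eps$ for every pair $ij$.
The points $y_i$ and $y_j$ attract each other when $w_{ij}<Zp_{ij}$.
Our first lemma says that this threshold is never much below $1$, so that only very close points can repel.

\begin{lemma}\label{lemma:threshold}
    Let $k=s+2\leq n$ and $0<\eps\leq\frac1{2k}$.
    If $P$ is $\eps$-uniform and $Y$ is a stationary embedding in $\R^s$, then $Zp_{ij}\geq1-2k\eps$ for every pair $ij$.
\end{lemma}
\begin{proof}
    Take $v_i=y_i$ in \eqref{equation:stationary}.
    By \eqref{equation:kernel}, this gives $\sum_{ij}(p_{ij}-q_{ij})(1-Zq_{ij})=0$.
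    Since also $\sum_{ij}(p_{ij}-q_{ij})=0$, the vector $P-Q\in\R^N$ is orthogonal to both $Q$ and $U$.
    By the Pythagorean theorem, $\norm{Q-U}_2\leq\norm{P-U}_2$, so the mean of $(Nq_{ij}-1)^2$ over all pairs is at most $\eps^2$.
    Averaging over the $k$-element subsets of $[n]$, we find one such subset $I$ with
    \begin{equation}\label{equation:subset}
        \sum_{\substack{i,j\in I\\ i\neq j}}(Nq_{ij}-1)^2\leq k(k-1)\eps^2,
    \end{equation}
    where sums over $i,j\in I$ run over ordered pairs.
    In particular, $Nq_{ij}\geq1-k\eps\geq\frac12$ for distinct $i,j\in I$.

    Any $s+2$ points of $\R^s$ are affinely dependent, so there are real numbers $(\lambda_i)_{i\in I}$ with $\sum\lambda_i=0$, $\sum\lambda_iy_i=0$, and $\sum\lambda_i^2=1$.
    Put $m=Z/N\leq1$.
    Expanding the squared norms shows that
    \[
        \sum_{i,j\in I}\lambda_i\lambda_j\Bigl(m\bigl(1+\norm{y_i-y_j}^2\bigr)-1\Bigr)=0.
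    \]
    The terms with $i=j$ add up to $m-1$, and for $i\neq j$ we have $m(1+\norm{y_i-y_j}^2)=1/(Nq_{ij})$.
    Hence, by Cauchy--Schwarz and \eqref{equation:subset},
    \[
        1-m=\sum_{\substack{i,j\in I\\ i\neq j}}\lambda_i\lambda_j\,\frac{1-Nq_{ij}}{Nq_{ij}}
        \leq2\sqrt{k(k-1)}\,\eps\leq(2k-1)\eps.
    \]
    Every pair therefore satisfies $Zp_{ij}=mNp_{ij}\geq m-\eps\geq1-2k\eps$.
\end{proof}

The sphere enters only through the next lemma, which is the concentration step of \cite{LM} with explicit constants.

\begin{lemma}\label{lemma:concentration}
    Let $x_1,\dots,x_n$ be independent and uniform on $\Sph^{d-1}$, and let $\tau\in(0,1)$.
    With probability at least $1-n^2e^{-d\tau^2/2}$, the distribution $P$ is $(e^{2\tau/\sigma^2}-1)$-uniform.
\end{lemma}
\begin{proof}
    For a unit vector $u$, the cap $\{x\in\Sph^{d-1}:\ip xu\geq\tau\}$ has normalized measure at most $e^{-d\tau^2/2}$ \cite[Lemma~2.2]{Ball}.
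    By a union bound, with the stated probability we have $\abs{\ip{x_i}{x_j}}\leq\tau$ for all $i\neq j$.
    On this event, since $\norm{x_i-x_j}^2=2-2\ip{x_i}{x_j}$,
    \[
        (n-1)p_{j|i}=\frac{(n-1)e^{\ip{x_i}{x_j}/\sigma^2}}{\sum_{\ell\neq i}e^{\ip{x_i}{x_\ell}/\sigma^2}}
        \in\bigl[e^{-2\tau/\sigma^2},e^{2\tau/\sigma^2}\bigr].
    \]
    The number $Np_{ij}$ is the mean of $(n-1)p_{j|i}$ and $(n-1)p_{i|j}$, so it lies in the same interval.
\end{proof}

We now dilate the outliers, and obtain a deterministic form of Theorem~\ref{theorem:sphere}.

\begin{theorem}\label{theorem:deterministic}
    Let $n\geq s+2$ and $0<\eps\leq\frac{1}{32(s+2)}$.
    If $P$ is $\eps$-uniform, then every stationary embedding $Y$ in $\R^s$ lies in a closed ball of radius $6\sqrt{2(s+2)\eps}$.
\end{theorem}
\begin{proof}
    Let $\rho=\sqrt{2(s+2)\eps}\leq\frac14$, and write $t_{ij}=\norm{y_i-y_j}$ and $h_{ij}=1-w_{ij}=t_{ij}^2/(1+t_{ij}^2)$.
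    The function $t^2/(1+t^2)$ increases for $t\geq0$ and is at least $t^2/2$ on $[0,1]$.
    So $h_{ij}\geq2\rho^2$ when $t_{ij}\geq2\rho$, and $h_{ij}\geq8\rho^2$ when $t_{ij}\geq4\rho$.
    Lemma~\ref{lemma:threshold} says that
    \begin{equation}\label{equation:attraction}
        Zp_{ij}-w_{ij}\geq h_{ij}-\rho^2.
    \end{equation}
    The left side sums to zero over all pairs, so the mean of the $h_{ij}$ is at most $\rho^2$.
    Choose $\ell$ such that the mean of $h_{\ell j}$ over $j\neq\ell$ is at most $\rho^2$, and translate $Y$ so that $y_\ell=0$.
    Define the core and the outliers by
    \[
        A=\{j:\norm{y_j}<2\rho\},\qquad S=\{i:\norm{y_i}>6\rho\}.
    \]
    By Markov's inequality, $\abs A\geq n/2$.
    We must show that $S$ is empty.

    Apply \eqref{equation:stationary} with $v_i=y_i$ for $i\in S$ and $v_i=0$ otherwise.
    Let $c_{ij}=\ip{y_i-y_j}{v_i-v_j}$, and let $T_{ij}=(Zp_{ij}-w_{ij})w_{ij}c_{ij}$ be the corresponding summand.
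    Pairs disjoint from $S$ contribute nothing.
    For $i\in S$ and any $j\neq i$, we have
    \begin{equation}\label{equation:stretch}
        \tfrac12t_{ij}^2\leq c_{ij}\leq t_{ij}^2+6\rho t_{ij}.
    \end{equation}
    Indeed, if $j\in S$ then $c_{ij}=t_{ij}^2$, while if $j\notin S$ then $\norm{y_j}\leq6\rho<\norm{y_i}$ and
    \[
        c_{ij}=\tfrac12\bigl(t_{ij}^2+\norm{y_i}^2-\norm{y_j}^2\bigr)=t_{ij}^2+\ip{y_i-y_j}{y_j}.
    \]
    Combining \eqref{equation:attraction} and \eqref{equation:stretch} gives two estimates for $i\in S$.
    \begin{itemize}
        \item If $j\in A$, then $t_{ij}\geq4\rho$, so by \eqref{equation:kernel} we have $T_{ij}\geq(h_{ij}-\rho^2)\,h_{ij}/2\geq28\rho^4$.
        \item For any $j\neq i$, we have $T_{ij}\geq-16\rho^4$.
        This is because $T_{ij}\geq0$ unless $t_{ij}<2\rho$, in which case $T_{ij}\geq-\rho^2c_{ij}\geq-16\rho^4$.
    \end{itemize}
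    There are $\abs S\abs A$ pairs joining $S$ to $A$, and at most $\abs S(n-\abs A)\leq\abs S\abs A$ other pairs meeting $S$.
    Therefore
    \[
        0=\sum_{ij}T_{ij}\geq(28-16)\rho^4\abs S\abs A,
    \]
    and $S$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:sphere}]
    Apply Lemma~\ref{lemma:concentration} with $\tau=\sqrt{4K+2}\,d^{-1/2+\delta}$, which tends to $0$.
    The failure probability is at most $n^2e^{-(2K+1)d^{2\delta}}\leq e^{-d^{2\delta}}$.
    For large $d$, the number $\eps=4\tau/\sigma^2$ satisfies $e^{2\tau/\sigma^2}-1\leq\eps\leq\frac1{32(s+2)}$.
    Theorem~\ref{theorem:deterministic} then gives a ball of radius $6\sqrt{2(s+2)\eps}=Cd^{-1/4+\delta/2}$, where $C$ depends only on $\sigma$, $K$, and $s$.
\end{proof}

\begin{remark}\label{remark:sharp}
    The order $\sqrt\eps$ in Theorem~\ref{theorem:deterministic} is best possible.
    Take any embedding $Y$ of diameter $\sqrt\eps$ and set $P=Q$, so that $Y$ is a global minimizer.
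    All the $w_{ij}$ lie in $[(1+\eps)^{-1},1]$, so $P$ is $\eps$-uniform.
    We make no claim that the resulting rate is optimal for random points on the sphere.
    The condition $n\geq s+2$ is also needed, since for $n\leq s+1$ a regular simplex of any size is a global minimizer for $P=U$.
\end{remark}

\begin{remark}\label{remark:other}
    Two other conclusions of \cite{LM} extend to stationary embeddings in the same way.
    First, if $P=U$ and $n\geq s+2$, as for a large equidistant dataset, then letting $\eps\to0$ in Theorem~\ref{theorem:deterministic} shows that every stationary embedding is constant.
    Second, the event $\abs{\ip{x_i}{x_j}}\leq\tau$ in Lemma~\ref{lemma:concentration} passes to subsets.
    Hence Theorem~\ref{theorem:sphere} holds simultaneously for all subsets of the sample with at least $s+2$ points, which covers the split sphere of \cite[Section~4]{LM}.
\end{remark}

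\end{document}
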